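# THE EXACT RANGE OF EFFICIENCY OF THE SPLINE ESTIMATOR IN THE PARTLY LINEAR ADDITIVE COX MODEL

Claude

*Autonomous unpublished manuscript*

In the partly linear additive Cox model, Huang (1999) proved that the spline maximum partial likelihood estimator with $n^v$ knots is efficient if $1/(4p)<v<1/2$ and $v(p+q)>1/2$. Here $p>1/2$ is the smoothness of the additive components and $q\ge1$ is that of the density of the uncensored observations. We show that the approximation bias of this estimator is bounded by a product of two approximation errors, with no squared term. Under boundedness and positivity conditions like Huang's, and for splines of sufficient order with bounded mesh ratio, the restrictions $v>1/(4p)$ and $p>1/2$ can therefore be removed. For prespecified knots and $0<v<1$, efficiency holds uniformly over the model if and only if $1/\{2(p+q)\}<v<1/2$. If $q>1$, a suitable $v$ gives efficiency at every fixed model whose components are merely bounded and measurable. For every rule that selects the knots among $\exp(n^\alpha)$ candidates to be efficient, the exact additional condition is $\min(\alpha,v)<2v\min(p,q)$. The covariates may depend on time, and the observed partial information is consistent throughout the efficient range.

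*Key words and phrases.* Additive regression, knot selection, partial likelihood, polynomial splines, product bias, semiparametric efficiency, time-dependent covariates.

## 1. Introduction

In the partly linear additive Cox model, a subject with covariate value $z=(x,w)\in R^d\times[0,1]^J$ at time $t$ has hazard

$$\lambda_0(t)\exp\{g_0(z)\},\qquad g_0(z)=x'\beta_0+\phi_{01}(w_1)+\cdots+\phi_{0J}(w_J).\tag{1.1}$$

The parameter of interest is $\beta_0$. The functions $\lambda_0$ and $\phi_{0j}$ are unknown. The usual way to fit (1.1) is to replace each $\phi_{0j}$ by a spline and run an ordinary Cox regression. Building on the information calculation of Sasieni (1992), Huang [(1999), Theorem 3.3] proved that with $n^v$ prespecified knots and time-independent covariates this estimates $\beta_0$ efficiently, provided that

$$p>\tfrac12,\qquad \frac1{4p}<v<\frac12,\qquad v(p+q)>\frac12.\tag{1.2}$$

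Here $p$ measures the smoothness of the $\phi_{0j}$, and the integer $q\geq 1$ measures that of the density of the uncensored observations. Huang left open the consistency of the usual variance estimator, data-driven knots and time-dependent covariates.

The condition $v>1/(4p)$ makes the squared error of the fitted components $o_p(n^{-1/2})$. This is the standard way to handle the nonlinearity of the partial likelihood. A nuisance rate faster than $n^{-1/4}$ is also required by Zhong, Mueller and Wang (2022) for neural network estimators, and it is supplied by shape restrictions in Lang, Liu and Qin (2024). For least squares in the partly linear model no such rate is needed, because the bias is a product of two approximation errors [Donald and Newey (1994)]. Specially constructed estimating equations have a related robustness in multiplicative mean models [Robins, Mark and Newey (1992)].

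Several papers bear on Huang's open questions. Huang, Kooperberg, Stone and Truong (2000) obtained rates of convergence for spline hazard regression with time-dependent covariates, and Stone and Huang (2002) obtained rates for free-knot splines. Kang (2021) studied inference after a search over the number of series terms in least squares regression. Huang, Zhang and Hua (2008) gave a consistent information estimator for a class of sieve maximum likelihood estimators.

We show that the unmodified partial likelihood estimator has a product bias, although its score is nonlinear in all the nuisance functions. The reason is that the ratio of the fitted hazard to the true hazard factors over time and the coordinates of $w$. We use this to construct a smooth perturbation of the least favorable direction that annihilates the entire nonlinear nuisance error. It follows that the estimator can be efficient with no rate of convergence at all for the fitted components. We then determine the exact range of $v$ and the exact amount of knot selection that efficiency allows. For knots with bounded mesh ratio, the same argument answers the three open questions.

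Section 2 defines the estimator and Section 3 states the results. Section 4 calculates the information and the bias. Section 5 proves asymptotic normality and the necessity of the conditions. Section 6 discusses the scope of the results, and the Appendix contains three technical lemmas.

## 2. Definition of the estimator

We observe independent copies $O_1,\dots,O_n$ of $O=(N,Y,Z)$ on $[0,\tau]$. The process $N$ counts the observed failure and has at most one jump. The at-risk indicator $Y(t)$ and the covariate $Z(t)=(X(t),W(t))$ are predictable. As in Andersen and Gill (1982), model (1.1) means that

$$M=N-A,\qquad A(t)=\int_0^tY(u)e^{g_0(Z(u))}\lambda_0(u)\,du,$$

is a martingale. This includes fixed covariates with conditionally independent censoring.

Fix an order $l\ge2$ and a constant $\kappa$. A *knot configuration* $\xi$ consists of $J$ partitions of $[0,1]$. The $j$th has $K_j$ intervals, the longest of which is at most $\kappa$ times the shortest. Let $\mathscr S_{\xi j}$ be the space of $C^{l-2}$ functions that are polynomials of degree less than $l$ on each of these intervals. The estimator $\hat g_\xi=x'\hat\beta_\xi+\sum_j\hat\phi_{\xi j}(w_j)$ maximizes

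$$l_n(g)=\frac1n\sum_{i=1}^n\int_0^\tau\Big\{g(Z_i(t))-\log\sum_{m=1}^nY_m(t)e^{g(Z_m(t))}\Big\}\,dN_i(t)$$

over all $g=x'\beta+\sum_js_j(w_j)$ with $s_j\in\mathscr S_{\xi j}$. There is no constraint or penalty. Let $\hat I_\xi$ be minus the Hessian at $\hat\beta_\xi$ of $l_n$ profiled over the splines. Then $(n\hat I_\xi)^{-1}$ is the variance matrix reported by Cox regression software.

Let $\Xi_n$ be a nonrandom family of configurations, possibly uncountable. Let $\underline K_n$ and $\bar K_n$ be the smallest and largest $K_j$ occurring in it. A *selection rule* is any data-dependent choice $\hat\xi\in\Xi_n$. Prespecified knots correspond to $|\Xi_n|=1$.

Huang (1999) states only an upper bound on the knot spacings. His Lemma 5.1, however, uses the inequality $\|s\|_\infty\le CK^{1/2}\|s\|_2$, for which a bounded mesh ratio is the usual assumption.

## 3. Main results

Put $\rho(t)=Y(t)e^{g_0(Z(t))}/E\{Y(t)e^{g_0(Z(t))}\}$ and $\nu(dt)=E\,dN(t)$, so that $dA=\rho\,d\nu$. For a function $F(t,z)$, write

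$$Q_tF=E\{\rho(t)F(t,Z(t))\},\qquad \mu F=\int Q_tF\,d\nu=E\int F(t,Z(t))\,dN(t).$$

Thus $Q_t$ is the law of the covariate of a subject who fails at time $t$. Let $\|\cdot\|$ be the $L_2(\mu)$ norm, $|\cdot|$ the Euclidean norm and $P_n$ the empirical measure. For $r=m+\varrho$ with $m$ a nonnegative integer and $0<\varrho\le1$, let $\|h\|_{(r)}$ be the sum of the supremum norms of $h,\dots,h^{(m)}$ and the Hölder constant of order $\varrho$ of $h^{(m)}$.

The following conditions involve a constant $C_0$ and are required for $\nu$-almost every $t$.

**(A1)** $|X(t)|$, $|\beta_0|$ and the measurable functions $|\phi_{0j}|$ are at most $C_0$. Also $P\{Y(t)=1\}\ge C_0^{-1}$ and $C_0^{-1}\le\int_0^\tau\lambda_0\le C_0$.

**(A2)** Under $Q_t$, the vector $w$ has a density $\pi_t$ with $C_0^{-1}\le\pi_t\le C_0$.

Let $\mathscr A$ be the space of functions $a(t)+\sum_jh_j(w_j)$ with square integrable terms. It is closed in $L_2(\mu)$ by Lemma A.1. Let $x^*=x-a^*(t)-\sum_jh_j^*(w_j)$ be the residual of $x$ after projection onto $\mathscr A$, and put

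$$l^*=\int_0^\tau x^*(t,Z(t))\,dM(t),\qquad I=\mu(x^*x^{*\prime}).$$

**(A3)** The smallest eigenvalue of $I$ is at least $C_0^{-1}$.

**(A4)** For some $q\in(0,l]$, there are probability densities $\omega_j$ on $[0,1]$, with values in $[C_0^{-1},C_0]$, that have the following property. Put $\pi_t^\circ(w)=\pi_t(w)/\prod_j\omega_j(w_j)$ and $m_t(w)=Q_t(x\mid w)$. As functions of any one $w_j$, with the other arguments fixed, $\pi_t^\circ$ and the coordinates of $m_t\pi_t^\circ$ have $\|\cdot\|_{(q)}$ norm at most $C_0$.

Huang's conditions (B1)–(B6), together with nonsingular information, give (A1)–(A4) with $\omega_j=1$ when $l\ge q$. Condition (A4) is weaker than (B6): it allows any real $q>0$, needs no smoothness in $t$, and allows rough factors $\omega_j$. The choice $\omega_j\propto e^{\phi_{0j}}$ makes it a condition on the covariate density among subjects at risk.

Below, $c$ and $C$ denote positive constants that depend only on $C_0,d,J,l,\kappa$ and the smoothness indices. Define

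$$\epsilon_\xi=\sum_j\inf_{s\in\mathscr S_{\xi j}}\|\phi_{0j}-s\|_{L_2[0,1]},\qquad\eta_\xi=(\min_jK_j)^{-q}.$$

The population log partial likelihood is, up to a constant, $L(g)=\mu g-\int\log Q_te^{g-g_0}\,d\nu$.

**THEOREM 3.1.** *Suppose that (A1)–(A4) hold and that $\epsilon_\xi\le c$ for a sufficiently small $c$. Then $L$ has a maximizer $g_\xi$ in the spline model, unique up to an additive constant, and its linear coefficient satisfies*

$$|\beta_\xi-\beta_0|\le C\epsilon_\xi\eta_\xi.$$

A Taylor expansion would give the bound $C(\epsilon_\xi\eta_\xi+\epsilon_\xi^2)$. The second term of that bound is the source of the condition $v>1/(4p)$ in (1.2).

Let $\epsilon_n$ and $\eta_n$ be the suprema of $\epsilon_\xi$ and $\eta_\xi$ over $\Xi_n$, and put

$$\gamma_n^2=\frac{\bar K_n\log n}{n},\qquad\Gamma_n=\min\{\log(2|\Xi_n|),\ \bar K_n\log n\}.$$

**THEOREM 3.2.** *Suppose that (A1)–(A4) hold, $\underline K_n\to\infty$ and $\bar K_n^2\log n/n\to0$. With probability tending to one, $\hat g_\xi$ exists and is unique up to a constant for every $\xi\in\Xi_n$. Moreover,*

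$$\sup_{\xi\in\Xi_n}\big|\hat\beta_\xi-\beta_0-I^{-1}P_nl^*\big|=O_p\Big\{\epsilon_n\eta_n+\gamma_n^2+(\epsilon_n+\eta_n)\sqrt{\Gamma_n/n}\Big\}\tag{3.1}$$

*and, uniformly in $\xi\in\Xi_n$,*

$$\hat I_\xi-I=o_p(1),\qquad\min_{a\in R}\|\hat\phi_{\xi j}-\phi_{0j}-a\|=O_p(\epsilon_n+\gamma_n).$$

*These conclusions also hold along any sequence of models that satisfy the conditions with the same constants and have $\epsilon_n\to0$.*

We call $\hat\beta_{\hat\xi}$ *efficient* if

$$\sqrt n(\hat\beta_{\hat\xi}-\beta_0)=\sqrt n\,I^{-1}P_nl^*+o_p(1).\tag{3.2}$$

The score $l^*$ is bounded and has variance $I$ (Section 4). In the setting of Theorem 3.2, (3.2) therefore implies that $(n\hat I_{\hat\xi})^{1/2}(\hat\beta_{\hat\xi}-\beta_0)$ is asymptotically standard normal.

**THEOREM 3.3.** *Let $p,q\in(0,l]$, $v\in(0,1)$ and $\alpha\in[0,\infty]$. The following are equivalent.*

(i) *Relation (3.2) holds for every sequence of models satisfying (A1)–(A4) and $\max_j\|\phi_{0j}\|_{(p)}\le C_0$, every sequence of families with $\underline K_n\asymp\bar K_n\asymp n^v$ and $\log|\Xi_n|\le n^\alpha$, and every selection rule. Here $C_0,d,J,\kappa$ are arbitrary but do not depend on $n$, and $\alpha=\infty$ means that $|\Xi_n|$ is unrestricted.*

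(ii) *The exponents satisfy*

$$\frac1{2(p+q)}<v<\frac12\qquad\text{and}\qquad\min(\alpha,v)<2v\min(p,q).\tag{3.3}$$

*If (i) is restricted to prespecified knots, it is equivalent to the first condition in (3.3).*

**COROLLARY 3.1.** *Consider a fixed model satisfying (A1)–(A4) with $q>1$, whose components $\phi_{0j}$ are only bounded and measurable. With prespecified knots, $K_j\asymp n^v$ and $1/(2q)\le v<1/2$, the estimator is efficient and $\hat I_\xi$ is consistent.*

REMARK 3.1. The range of $v$ in (3.3) is strictly larger than that in (1.2) whenever $q>p$. For $p=1$ and $q=2$ it is $(1/6,1/2)$ instead of $(1/4,1/2)$. For $p=1/4$ and $q=1$ it is $(2/5,1/2)$, while (1.2) gives nothing.

REMARK 3.2. For $\alpha=\infty$, the second condition in (3.3) reads $\min(p,q)>1/2$, which Huang's assumptions guarantee. Under those assumptions the knots may thus be placed in any data-dependent way, subject to the mesh ratio and the range of $v$.

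If only the numbers of equally spaced knots are selected, then $\Gamma_n=O(\log n)$. By (3.1), every choice with $n^{v_1}\le K_j\le n^{v_2}$ is then efficient, for any $p,q\in(0,l]$, provided that $1/\{2(p+q)\}<v_1\le v_2<1/2$. This covers AIC, BIC and cross-validation over that range.

REMARK 3.3. Time-dependent covariates can satisfy (A4) however rough the $\phi_{0j}$ are. Let $X\in\{0,1\}$ be nondegenerate. Given $X=x$, let $W(t)$ be reflecting Brownian motion in $[0,1]^J$. Its initial density may depend on $x$, and is assumed positive with an even periodic extension of class $C^2$. Let $\lambda_0$ be bounded and positive, and let the censoring hazard be any bounded function of $(t,X,W(t))$.

Write $\chi_t(x,w)$ for the sum of the two hazards and $\mathcal T_t$ for the heat semigroup. The subdensity $u_t(x,w)$ of subjects at risk lies between positive constants and satisfies Duhamel's formula

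$$u_t=\mathcal T_tu_0-\int_0^t\mathcal T_{t-s}(\chi_su_s)\,ds.$$

Gaussian convolution gives $\|\mathcal T_sf\|_{(q)}\le Cs^{-q/2}\|f\|_\infty$ in each coordinate, and this is integrable in $s$ for $q<2$. Since $Q_t$ has density proportional to $e^{g_0}u_t$, condition (A4) holds for every $q<2$ with $\omega_j\propto e^{\phi_{0j}}$. Condition (A3) holds because the conditional variance of $x$ given $(t,w)$ is bounded below. By Corollary 3.1, every $v\in(1/4,1/2)$ gives efficiency for all bounded measurable components.

## 4. Information and bias calculation

The scores for $\beta$, $\log\lambda_0$ and $\phi_j$ are $\int x\,dM$, $\int a\,dM$ and $\int h_j\,dM$, and $E(\int F\,dM)^2=\mu F^2$. Hence $l^*$ is the residual of the score for $\beta$ after projection onto the nuisance scores, and its variance is $I$. This is the calculation of Sasieni (1992) and Huang (1999). It identifies $I$ as the information bound when the covariate and censoring mechanisms are noninformative.

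Call $h_j(w_j)$ *centered* if $\int h_j\omega_j=0$. Absorbing constants into $\lambda_0$, we take the $\phi_{0j}$ to be centered. Let $G_\xi$ be the space of functions $x'b+\sum_js_j$ with centered $s_j\in\mathscr S_{\xi j}$. It suffices to maximize $L$ and $l_n$ over $G_\xi$. Supremum norms are taken over $|x|\le C_0$ and $w\in[0,1]^J$.

We use the standard approximation bound [Schumaker (1981), Corollary 6.21]

$$\inf_{s\in\mathscr S_{\xi j}}\|h-s\|_\infty\le C\|h\|_{(r)}K_j^{-r},\qquad0<r\le l.\tag{4.1}$$

Lipschitz functions are dense in $L_2[0,1]$. So, for a fixed model, (4.1) shows that $\underline K_n\to\infty$ implies $\epsilon_n\to0$.

**LEMMA 4.1.** *If $\epsilon_\xi\le c$, then $L$ has a unique maximizer $g_\xi$ in $G_\xi$. It satisfies $\|g_\xi\|_\infty\le C$ and $\|g_\xi-g_0\|\le C\epsilon_\xi$.*

PROOF. Let $Q_t^g$ be the probability measure proportional to $e^{g-g_0}Q_t$. The first two derivatives of $L$ at $g$ in the direction $f$ are

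$$\mu f-\int Q_t^gf\,d\nu\qquad\text{and}\qquad-\int\operatorname{Var}_{Q_t^g}(f)\,d\nu.$$

By Lemma A.1, $L$ is strictly concave on $G_\xi$. Its slope along the ray in a direction $f\ne0$ tends to $-\int(\operatorname{ess\,sup}_{Q_t}f-Q_tf)\,d\nu<0$. Hence $L$ has a maximizer $g=x'\beta+\sum s_j$ subject to $|\beta-\beta_0|\le1$.

At this maximizer, $\mu$ and $\nu(dt)Q_t^g(dz)$ give the same integral to every member of $\mathscr S_{\xi j}$. The $w_j$-marginal density of $\mu$ lies between positive constants. By (A1), (A2) and the constraint on $\beta$, the $w_j$-marginal density of the second measure is $b_je^{s_j}/\int e^{s_j}$, where the function $b_j$ also lies between positive constants. Lemma A.2(ii) therefore bounds $s_j-\log\int e^{s_j}$. Since $s_j$ is centered, $\|s_j\|_\infty\le C$.

Let $g^\circ\in G_\xi$ have coefficient $\beta_0$ and, as components, the centered $L_2[0,1]$ projections of the $\phi_{0j}$. It is bounded by Lemma A.2(i), and $\|g^\circ-g_0\|\le C\epsilon_\xi$. The derivative of $L$ vanishes at $g_0$, and a bounded exponential tilt changes variances by at most a constant factor. Lemma A.1 now gives

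$$c\|g-g_0\|^2\le L(g_0)-L(g)\le L(g_0)-L(g^\circ)\le C\epsilon_\xi^2.$$

In particular $|\beta-\beta_0|<1$ when $\epsilon_\xi$ is small. By concavity, $g$ is the unconstrained maximizer. □

From now on put

$$k(t,z)=k_\xi(t,z)=\frac{e^{g_\xi(z)-g_0(z)}}{Q_te^{g_\xi-g_0}}.$$

By Lemmas 4.1 and A.1, $c\le k\le C$ and $\|k-1\|\le C\epsilon_\xi$. The score equations and the identity $Q_tk=1$ give

$$\mu\{(k-1)(f+a)\}=0\qquad\text{for all }f\in G_\xi\text{ and }a\in L_2(\nu).\tag{4.2}$$

The next lemma constructs the perturbed least favorable direction. The weights $D_j$ in it may be arbitrarily rough.

**LEMMA 4.2.** *Let $D_0=1$. For $1\le j\le J$, let $D_j(t,w)$ take values in $[c,C]$ and not depend on $w_j$. Suppose that $\max_j\|D_j-1\|\le\delta$ with $\delta$ sufficiently small. Then there is a function $x^\dagger=x-a(t)-\sum_jh_j(w_j)$ such that $\|x^\dagger-x^*\|\le C\delta$, $\|h_j\|_{(q)}\le C$ and*

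$$\mu\Big(x^\dagger\sum_{j=0}^JD_jr_j\Big)=0\tag{4.3}$$

*for every $r_0\in L_2(\nu)$ and all centered square integrable $r_j(w_j)$, $1\le j\le J$.*

PROOF. We treat each coordinate of $x$ separately. Write $r\in\mathscr A$ as $\sum_{j=0}^Jr_j$, with terms as in the statement, and put $\mathcal Dr=\sum_jD_jr_j$. The $(t,w)$-marginal of $\mu$ is comparable to a product measure, and $D_j$ and $r_j$ depend on disjoint sets of variables. Thus $\|(D_j-1)r_j\|\le C\delta\|r_j\|$. By Lemma A.1,

$$\|\mathcal Dr-r\|\le C\delta\|r\|.$$

For small $\delta$, the bilinear form $(F,r)\mapsto\mu(F\,\mathcal Dr)$ is therefore bounded and coercive on $\mathscr A$. The linear functional $r\mapsto\mu(x^*\mathcal Dr)=\mu\{x^*(\mathcal Dr-r)\}$ has norm at most $C\delta$. By the Lax–Milgram theorem, there is an $F\in\mathscr A$ with $\|F\|\le C\delta$ such that $x^\dagger=x^*-F$ satisfies (4.3). Taking the $h_j$ centered, Lemma A.1 gives $\|a\|+\sum\|h_j\|\le C$.

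To prove smoothness, fix $j\ge1$. Let $d\varpi=\nu(dt)\prod_{i\ne j}\omega_i(w_i)\,dw_i$, and define

$$V_j(w_j)=\int D_j\pi_t^\circ\,d\varpi,\qquad U_j(w_j)=\int D_j\Big(m_t-a-\sum_{i\ne j}h_i\Big)\pi_t^\circ\,d\varpi.$$

In these integrals $w_j$ enters only through $\pi_t^\circ$ and $m_t\pi_t^\circ$. By (A4), $\|U_j\|_{(q)}+\|V_j\|_{(q)}\le C$. Also $V_j\ge c$.

Equation (4.3) says that $\int(U_j-V_jh_j)r_j\omega_j=0$ for every centered $r_j$. Hence $U_j-V_jh_j$ equals a constant $c_j$ almost everywhere, and $|c_j|\le C$ because $\|h_j\|\le C$. So $h_j=(U_j-c_j)/V_j$ satisfies $\|h_j\|_{(q)}\le C$. □

Taking every $D_j=1$ shows that $\|h_j^*\|_{(q)}\le C$. Since $a^*=Q_t(x-\sum h_j^*)$, both $x^*$ and $l^*$ are bounded.

PROOF OF THEOREM 3.1. Write $g_\xi-g_0=x'b+\sum_ju_j$ with centered $u_j$, and put

$$R_j=\frac{e^{u_j}}{\int e^{u_j}\omega_j}\quad(1\le j\le J),\qquad R_0(t)=\frac{\prod_j\int e^{u_j}\omega_j}{Q_te^{g_\xi-g_0}}.$$

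Then $k=e^{x'b}\prod_{j=0}^JR_j$. By Lemmas 4.1 and A.1, we have $c\le R_j\le C$ and $|b|+\sum_j\|R_j-1\|\le C\epsilon_\xi$. For $j\ge1$, the function $R_j-1$ is centered.

Put $D_j=\prod_{i<j}R_i$ for $0\le j\le J+1$. Telescoping the product gives the exact identity

$$k-1=(e^{x'b}-1)D_{J+1}+\sum_{j=0}^JD_j(R_j-1).$$

The weights $D_0,\dots,D_J$ satisfy the assumptions of Lemma 4.2 with $\delta=C\epsilon_\xi$. The resulting $x^\dagger$ annihilates the sum on the right. Since $\|x^\dagger-x^*\|$, $\|D_{J+1}-1\|$ and $|b|$ are all $O(\epsilon_\xi)$, and $\mu(x^*x')=I$,

$$\mu\{x^\dagger(k-1)\}=\mu\{x^\dagger(e^{x'b}-1)D_{J+1}\}=Ib+O(\epsilon_\xi|b|).$$

On the other hand, (4.1) gives splines $s_j$ with $\|h_j-s_j\|_\infty\le C\eta_\xi$. By (4.2),

$$\big|\mu\{x^\dagger(k-1)\}\big|=\Big|\sum_j\mu\{(h_j-s_j)(k-1)\}\Big|\le C\eta_\xi\epsilon_\xi.$$

The last two displays and (A3) give $|b|\le C\epsilon_\xi\eta_\xi$. □

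We also need the least favorable direction within the spline model. For $f\in G_\xi$, put $\tilde f=f-Q_t(kf)$. Project $x$ in $L_2(k\,d\mu)$ onto the functions $a(t)+\sum s_j$ with $s_j\in\mathscr S_{\xi j}$. The residual has the form $\tilde x_\xi$, where $x_\xi=x-\sum_js_{\xi j}$ has coordinates in $G_\xi$. Put $I_\xi=\mu(k\tilde x_\xi\tilde x_\xi')$.

**LEMMA 4.3.** *If $\epsilon_\xi\le c$, then $\|x_\xi\|_\infty\le C$ and $\|\tilde x_\xi-x^*\|+|I_\xi-I|\le C(\epsilon_\xi+\eta_\xi)$.*

PROOF. We again work with one coordinate. By Lemma A.1, all terms of the projection are bounded in $L_2$. In the normal equations for $s_{\xi j}$, integrate out every variable except $w_j$. Since $k$ and $\pi_t$ lie between positive constants, the resulting equations have the form in Lemma A.2(i). Hence $\|s_{\xi j}\|_\infty\le C$.

Obtain $x^\circ$ from $x^*$ by replacing each $h_j^*$ with its approximant from (4.1). Then $F=x^\circ-\tilde x_\xi$ lies in the space onto which we projected, and so also in $\mathscr A$. Therefore

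$$\mu(kF^2)=\mu(kFx^\circ)=\mu\{F(kx^\circ-x^*)\}\le C\|F\|(\epsilon_\xi+\eta_\xi).$$

This bounds $\|F\|$, and the remaining assertions follow. □

## 5. Rate of convergence and asymptotic normality

We expand the partial likelihood around $g_\xi$ rather than $g_0$. The quadratic remainder then involves only the stochastic error. Sections 5.1 and 5.2 assume the conditions of Theorem 3.2. We write $\gamma=\gamma_n$ and note that $\gamma\bar K_n^{1/2}\to0$. Statements about uncountable suprema are understood in outer probability.

### 5.1. Rate of convergence

Put $Q_{nt}F=P_n\{\rho(t)F(t,Z(t))\}$ and $\mu_nF=P_n\int F\,dN$, and let $\nu_n$ be the time marginal of $\mu_n$. Up to a term free of $g$,

$$l_n(g)=\mu_ng-\int\log Q_{nt}e^{g-g_0}\,d\nu_n.$$

The derivatives of the logarithm are cumulants under the probability measure proportional to $e^{g-g_0}Q_{nt}$. At $g_\xi$, the score and the negative Hessian are

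$$S_nf=\mu_n\tilde f-\int\frac{Q_{nt}(k\tilde f)}{Q_{nt}k}\,d\nu_n,$$

$$H_n(f_1,f_2)=\int\Big\{\frac{Q_{nt}(k\tilde f_1\tilde f_2)}{Q_{nt}k}-\frac{Q_{nt}(k\tilde f_1)\,Q_{nt}(k\tilde f_2)}{(Q_{nt}k)^2}\Big\}\,d\nu_n.$$

Put $H(f_1,f_2)=\mu(k\tilde f_1\tilde f_2)$ and $\psi_\xi[f]=\int\tilde f\,(dN-k\,dA)$. The latter is the score residual of Lin and Wei (1989) for a misspecified Cox model. We have $Q_t(k\tilde f)=0$, and (4.2) gives $\mu\tilde f=0$. Hence $\psi_\xi[f]$ has mean zero.

**LEMMA 5.1.** *With probability tending to one, for all $\xi\in\Xi_n$ and $f,f_1,f_2\in G_\xi$,*

$$|S_nf|\le C\gamma\|f\|,\qquad|(H_n-H)(f_1,f_2)|\le C\gamma\|f_1\|_\infty\|f_2\|,\tag{5.1}$$

$$|S_nf-P_n\psi_\xi[f]|\le C\gamma^2\|f\|_\infty.\tag{5.2}$$

PROOF. By Lemma A.1, $Q_t\tilde f^2\le C\|f\|^2$ and $\gamma\|f\|_\infty\le C\|f\|$. Apply Lemma A.3(ii) after scaling the functions to have supremum norm one. At all observed failure times,

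$$|Q_{nt}k-1|\le C\gamma,\qquad|Q_{nt}(k\tilde f)|\le C\gamma\|f\|,\qquad|(Q_{nt}-Q_t)(k\tilde f_1\tilde f_2)|\le C\gamma\|f_1\|_\infty\|f_2\|.$$

In the same way, Lemma A.3(i) gives

$$|\mu_n\tilde f|\le C\gamma\|f\|,\qquad\Big|\int Q_t(k\tilde f_1\tilde f_2)\,d(\nu_n-\nu)\Big|\le C\gamma\|f_1\|_\infty\|f_2\|.$$

These bounds prove (5.1). They also show that

$$S_nf=P_n\psi_\xi[f]-\int Q_{nt}(k\tilde f)\,d(\nu_n-\nu)+O(\gamma^2\|f\|).$$

The integral is a $V$-statistic with kernel

$$U(O_1,O_2)=\int\rho_2(t)\,(k\tilde f)(t,Z_2(t))\,\{dN_1(t)-\nu(dt)\}.$$

This kernel is bounded by $C\|f\|_\infty$ and has conditional mean zero given either argument. Lemma A.3(iii) gives (5.2). □

**LEMMA 5.2.** *With probability tending to one, for every $\xi\in\Xi_n$ there is a unique maximizer $\hat g_\xi$ in $G_\xi$, and $\|\hat g_\xi-g_\xi\|\le C\gamma$. On the ball $\|g-g_\xi\|\le C\gamma$, the negative Hessian of $l_n$ equals $\{1+o(1)\}H$ as a quadratic form, uniformly in $g$ and $\xi$.*

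PROOF. Lemma A.1 gives $H(f,f)\asymp\|f\|^2$. By (5.1),

$$|(H_n-H)(f,f)|\le C\gamma\bar K_n^{1/2}\|f\|^2=o(1)\|f\|^2.$$

If $\delta\in G_\xi$ and $\|\delta\|\le C_1\gamma$, then $\|\delta\|_\infty=o(1)$. Tilting by $e^\delta$ changes each variance by a factor between $e^{-2\|\delta\|_\infty}$ and $e^{2\|\delta\|_\infty}$. This proves the assertion about the Hessian, and also the strict concavity of $l_n$ on $G_\xi$.

For $\|\delta\|=C_1\gamma$ with $C_1$ large, it follows that

$$l_n(g_\xi+\delta)-l_n(g_\xi)\le C\gamma\|\delta\|-c\|\delta\|^2<0.$$

By concavity, the maximizer exists and lies inside this ball. □

### 5.2. Asymptotic normality and efficiency

PROOF OF THEOREM 3.2. Existence, uniqueness and the rate for the components follow from Lemmas 4.1, 5.2 and A.1.

The number $b'\hat I_\xi b$ is the minimum of the negative Hessian form at $\hat g_\xi$ over all $f\in G_\xi$ with linear coefficient $b$. The same minimum for $H$ is $b'I_\xi b$. Lemmas 5.2 and 4.3 thus give $\sup_\xi|\hat I_\xi-I|=o_p(1)$.

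Put $\hat\delta=\hat g_\xi-g_\xi$, and let $f$ be a coordinate of $x_\xi$. By Lemma 4.3, $\|f\|_\infty\le C$. Under any probability measure, the joint cumulant of $(f,\hat\delta,\hat\delta)$ is at most $2\|f\|_\infty\operatorname{Var}(\hat\delta)$ in absolute value. Taylor's formula for the score equation, Lemma 5.2 and (5.1) give

$$0=S_nf-H_n(f,\hat\delta)+O(\gamma^2)=S_nf-H(f,\hat\delta)+O(\gamma^2).$$

Since $x_\xi$ is $H$-orthogonal to the additive splines, $H(x_\xi,\hat\delta)=I_\xi(\hat\beta_\xi-\beta_\xi)$. Write $\psi_\xi=\psi_\xi[x_\xi]$. By (5.2), uniformly in $\xi$,

$$\hat\beta_\xi-\beta_\xi=I_\xi^{-1}P_n\psi_\xi+O_p(\gamma^2).\tag{5.3}$$

The difference

$$\psi_\xi-l^*=\int(\tilde x_\xi-x^*)\,dM-\int\tilde x_\xi(k-1)\,dA$$

is bounded and has mean zero. By Lemma 4.3, its second moment is at most $C(\epsilon_n+\eta_n)^2$. If $\Gamma_n=\log(2|\Xi_n|)$, apply Bernstein's inequality and a union bound. Otherwise apply Lemma A.3(i). Together with the bound on $I_\xi-I$, this gives

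$$\sup_\xi|I_\xi^{-1}P_n\psi_\xi-I^{-1}P_nl^*|=O_p\{(\epsilon_n+\eta_n)\sqrt{\Gamma_n/n}+\gamma^2\}.\tag{5.4}$$

Now (5.3), (5.4) and Theorem 3.1 prove (3.1). All the bounds depend on the model only through the stated constants and $\epsilon_n$, which gives the last assertion. □

PROOF OF COROLLARY 3.1. Here $\epsilon_n\to0$, $\eta_n=O(n^{-1/2})$, $\Gamma_n=O(1)$ and $\gamma_n^2=o(n^{-1/2})$. Apply Theorem 3.2. □

PROOF OF SUFFICIENCY IN THEOREM 3.3. By (4.1), $\epsilon_n=O(n^{-vp})$. After multiplication by $\sqrt n$, the three terms in (3.1) are at most of order

$$n^{1/2-v(p+q)},\qquad n^{v-1/2}\log n,\qquad n^{\min(\alpha,v)/2-v\min(p,q)}\sqrt{\log n}.$$

Each tends to zero under (3.3). □

### 5.3. Necessity of the conditions

We complete the proof of Theorem 3.3 with three examples. Each has $d=J=\tau=1$, $\lambda_0=1$, time-independent covariates and $X\in\{0,1\}$. Divide $[0,1]$ into $K=\lceil n^v\rceil$ equal *cells*. The first and third examples use this single partition.

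The first two examples share a construction. Take functions $\phi_0$ and $h$ bounded by $1/4$, and a density $\omega$ lying between positive constants. Let $Q$ be the law under which $w$ has density $\omega$ and $Q(x=1\mid w)=1/2+h(w)$. Set $\beta_0=0$, let $Z$ have law proportional to $e^{-\phi_0}Q$, and let the censoring hazard be $3-e^{\phi_0(W)}$. Then $Q_t=Q$ for all $t$, and $x^*=x-1/2-h(w)$. Conditions (A1)–(A4) hold with fixed constants if $\|h\|_{(q)}$ is bounded.

Let $\chi_0$ be a nonzero function supported in $[0,1]$, bounded by $1/4$ and orthogonal to the polynomials of degree less than $l$. Put $\chi(w)=\chi_0(Kw-\lfloor Kw\rfloor)$.

**Too few knots.** Suppose that $v<1/2$ and $v(p+q)\le1/2$. Take $\chi_0\in C_c^\infty(0,1)$, $\omega=1$, $\phi_0=K^{-p}\chi$ and $h=K^{-q}\chi$. The required Hölder norms are bounded in $n$.

Here $\log k=\beta_\xi x+s-\phi_0$ for some spline $s$. By Lemma 4.1, it is bounded and has norm $O(K^{-p})$. Equation (4.2) gives $Q(x^*k)=-Q\{h(k-1)\}$. The left side is

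$$(e^{\beta_\xi}-1)\int e^{s-\phi_0}(1/4-h^2)=\{1/4+o(1)\}\beta_\xi.$$

Since $h$ is orthogonal to all splines, the right side is

$$-Q(h\log k)+O(K^{-q-2p})=\int h\phi_0-\beta_\xi\int h^2+O(K^{-q-2p}).$$

Thus $\beta_\xi\sim4K^{-p-q}\int\chi_0^2$, so $\sqrt n\,\beta_\xi$ stays away from zero. By (5.3) and (5.4), relation (3.2) fails.

**Too many candidates.** Suppose that $v<1/2$ and $\min(\alpha,v)\ge2v\min(p,q)$. Then $\min(p,q)\le1/2$.

There are $l+1$ B-splines of order $l$ with knots $i/(2l)$ that are supported in $[0,1]$. We can therefore take $\chi_0$ to be a combination of them. It is Lipschitz, so $\|K^{-r}\chi\|_{(r)}$ is bounded for $r\le1$.

Group the cells into $m_n=\lfloor n^{\min(\alpha,v)}\rfloor$ blocks of nearly equal size. For each union $U$ of blocks, form $\xi(U)$ by dividing every cell outside $U$ into $2l$ equal parts. This family has $2^{m_n}$ members and mesh ratio at most $2l$. The function $\chi1_{U^c}$ is a spline for $\xi(U)$, whereas $\chi1_U$ is orthogonal to all such splines.

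If $q\le p$, take $\phi_0=0$, $\omega=1$ and $h=K^{-q}\chi$. Then $k=1$ and $\tilde x_\xi=x^*+h1_U$. Put $\zeta=h(W)M(1)$.

If $p<q$, take $h=0$, $\phi_0=K^{-p}\chi$ and $\omega\propto\phi_0/(1-e^{-\phi_0})$, where the ratio is one at zero. Then $k=\exp(-\phi_01_U)$ solves (4.2), because $(k-1)\omega$ is proportional to $\chi1_U$. Also $\tilde x_\xi=x^*$. Put $\zeta=(X-1/2)(1-e^{-\phi_0(W)})A(1)$.

In both cases,

$$\beta_\xi=0,\qquad\psi_\xi=l^*+\zeta1\{W\in U\}.$$

With $\sigma=K^{-\min(p,q)}$, we have $E(\zeta\mid W)=0$, $|\zeta|\le C\sigma$ and $E(\zeta^2\mid W)\asymp\sigma^2\chi(W)^2$. Let $\bar\zeta_i=P_n[\zeta1\{W\in\text{block }i\}]$. Then

$$E\bar\zeta_i=0,\qquad E\bar\zeta_i^2\asymp\frac{\sigma^2}{nm_n},\qquad E\bar\zeta_i^4\le\frac{C\sigma^4}{(nm_n)^2}.$$

By Hölder's inequality, $E\max(\bar\zeta_i,0)\ge c\sigma(nm_n)^{-1/2}$.

Select the blocks with $\bar\zeta_i>0$, and put $V_n=\sqrt n\sum_i\max(\bar\zeta_i,0)$. Then $EV_n\ge c\sigma m_n^{1/2}$ and $EV_n^2\le C\sigma^2m_n$. By assumption $\sigma^2m_n\ge c$, so the Paley–Zygmund inequality gives $P(V_n>c)\ge c$. By (5.3), the remainder in (3.2) is $I_{\hat\xi}^{-1}V_n+o_p(1)$. Hence (3.2) fails.

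**Too many knots.** Suppose that $1/2\le v<1$. A bias of order $K/n$ is familiar from other problems with many regressors [Coolen et al. (2017), Cattaneo, Jansson and Ma (2019)]. We verify it directly, since Theorem 3.2 does not apply in this range.

Let $X$ be Bernoulli$(1/2)$, and let $W$ be uniform and independent of $X$. Take $\beta_0=1$, $\phi_0=0$ and no censoring before time one. Then $g_\xi=g_0$, $k=1$ and $x^*=x-Q_tx$, and $x$ and $w$ are independent under every $Q_t$. With $\bar\nu=\nu[0,1]$,

$$H(b_1x+s_1,\ b_2x+s_2)=Ib_1b_2+\bar\nu\int s_1s_2.$$

For $f=bx+s\in G_\xi$, put $|f|_1=|b|+\int|s|$. Regard $H$ as a map from $G_\xi$ to its dual. The Hahn–Banach theorem and Lemma A.2(i) show that a linear functional $\ell$ satisfies

$$\|H^{-1}\ell\|_\infty\le C\sup_{|f|_1\le1}|\ell f|.\tag{5.5}$$

The bounds below hold with probability tending to one. A rescaled monomial supported on one cell is bounded and has second moment $O(1/K)$. Apply Bernstein's inequality to these $O(K)$ functions, conditioning on the failing subject as in Lemma A.3(ii). For all piecewise polynomials $\sigma$ of degree at most $3l$, for $i=0,1$ and at all failure times, we obtain

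$$|(Q_{nt}-Q_t)(x^i\sigma)|+|(\mu_n-\mu)(x^i\sigma)|\le C\gamma\int|\sigma|.\tag{5.6}$$

Let $f,\delta\in G_\xi$ and $m\le2$. By (5.6), the joint cumulant of $f$ and $m$ copies of $\delta$ under $Q_{nt}/Q_{nt}1$ differs from that under $Q_t$ by $O(\gamma|f|_1\|\delta\|_\infty^m)$. The latter cumulant depends on $t$ only through the cumulants of $x$, so $\nu_n$ may be replaced by $\nu$ at the same cost. In particular,

$$|S_nf|\le C\gamma|f|_1,\qquad|(H_n-H)(f,\delta)|\le C\gamma|f|_1\|\delta\|_\infty.\tag{5.7}$$

Bounding $|s|$ by its maximum on each cell, (5.6) also gives $Q_{nt}|f|\le C|f|_1$. The fourth cumulants under bounded tilts are therefore $O(|f|_1\|\delta\|_\infty^3)$. For $\|\delta\|_\infty\le C_1\gamma$, Taylor's formula gives

$$Dl_n(g_0+\delta)f=S_nf-H_n(f,\delta)-\tfrac12T(f,\delta,\delta)+O(\gamma^3|f|_1).\tag{5.8}$$

Here $T$ is the $\nu$-integral of the third cumulant under $Q_t$, and $T(f,\delta,\delta)=O(\gamma^2|f|_1)$.

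By (5.5), (5.7) and (5.8), the map $\delta\mapsto\delta+H^{-1}Dl_n(g_0+\delta)$ equals $H^{-1}S_n+O(\gamma^2)$ in supremum norm. For large $C_1$ it maps the ball $\|\delta\|_\infty\le C_1\gamma$ into itself. Brouwer's theorem gives a fixed point $\hat\delta=\hat bx+\hat s$, which solves the score equations. By (5.5) and (5.7), $H_n$ is nonsingular, so $l_n$ is strictly concave and $\hat g_\xi=g_0+\hat\delta$.

Independence of $x$ and $w$ gives $T(x,\hat\delta,\hat\delta)=O(\hat b^2)$. Taking $f=x$ in (5.8),

$$\{I+O(\gamma)\}\hat b=S_nx-H_n(x,\hat s)+O(\gamma^3).\tag{5.9}$$

Put $V=\int x^*dA$ and abbreviate $M(1)$ to $M$. For a centered spline $s$, (5.6) shows that $S_ns$ and $H_n(x,s)$ equal $\mu_ns-\int Q_{nt}s\,d\nu_n$ and $\int Q_{nt}(x^*s)\,d\nu_n$, respectively, up to $O(\gamma^2|s|_1)$. Replacing $\nu_n$ by $\nu$ leaves degenerate $V$-statistics. By (A.1), these are $O(\log n/n)$ simultaneously for all centered B-splines. The absolute B-spline coefficients of $s$ sum to at most $CK|s|_1$. Hence

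$$S_ns=P_n\{Ms(W)\}+O(\gamma^2|s|_1),\qquad H_n(x,s)=P_n\{Vs(W)\}+O(\gamma^2|s|_1).$$

The same argument for the single function $x$ gives $S_nx=P_nl^*+O(\log n/n)$.

Let $\Phi(w,w')$ be the kernel of the $L_2[0,1]$ projection onto the centered splines. Since $\hat\delta=H^{-1}S_n+O(\gamma^2)$, the last display, (5.5) and (5.7) give

$$H_n(x,\hat s)=\frac1{\bar\nu n^2}\sum_{i,m}V_iM_m\Phi(W_i,W_m)+O(\gamma^3).$$

The bounded variables $V$ and $M$ have mean zero and are jointly independent of $W$. Also $\Phi(w,w)\le CK$ and $\int\Phi(w,w)\,dw=\iint\Phi^2=K+l-2$. So the off-diagonal terms contribute $O_p(\sqrt K/n)$, and the diagonal terms contribute $\{E(VM)/\bar\nu+o_p(1)\}K/n$.

On $\{Y(t)=1\}$ we have $M(t-)=-te^X$. Therefore

$$E(VM)=E\int M(t-)x^*\,dA=-(e-1)\int t\operatorname{Var}_{Q_t}(x)\,d\nu<0.$$

Since $\gamma^3=o(K/n)$, equation (5.9) yields

$$\hat\beta_\xi-\beta_0=I^{-1}P_nl^*+\Big\{\frac{|E(VM)|}{\bar\nu I}+o_p(1)\Big\}\frac Kn.$$

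As $K\ge\sqrt n$, relation (3.2) fails. This completes the proof of Theorem 3.3. □

## 6. Concluding remarks

The gain over (1.2) in the range of $v$ occurs when $q>p$. With time-independent covariates and smooth covariate and censoring distributions, the density among subjects at risk typically inherits the smoothness of the $\phi_{0j}$. Then $q=p$, and Theorem 3.3 shows that Huang's endpoint $1/(4p)$ is exact. Remark 3.3 gives a natural setting in which $q>p$.

The necessity statements concern the uncorrected spline estimator and its worst case over models and selection rules. They are not lower bounds for other estimators, and a particular rule may do better than the worst one. We have kept $J$ fixed and have not treated unbounded covariates or knots with unbounded mesh ratio.

## APPENDIX

**Technical lemmas.**

**LEMMA A.1.** *Under (A1) and (A2), $\|a+\sum h_j\|\asymp\|a\|+\sum\|h_j\|$ for centered $h_j$. In particular, $\mathscr A$ is closed. If (A3) also holds and $f=x'b+\sum h_j$, then*

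$$\|f+a\|\asymp|b|+\|a\|+\sum\|h_j\|,\qquad\|f-Q_tf\|\asymp\|f\|,\qquad Q_tf^2\le C\|f\|^2.$$

*For $f\in G_\xi$, moreover, $\|f\|_\infty\le C(\max_jK_j)^{1/2}\|f\|$.*

PROOF. The $(t,w)$-marginal of $\mu$ is comparable to $\nu(dt)\prod_j\omega_j(w_j)\,dw_j$. Under that measure, $a,h_1,\dots,h_J$ are orthogonal. This proves the first assertion.

The definition of $I$ gives $\|f+a\|^2\ge b'Ib$, and so $\|a+\sum h_j\|\le C\|f+a\|$. This proves the first displayed relation. The second follows by taking $a=-Q_tf$, and the third follows from (A2). The last assertion follows from the equivalence of norms for polynomials of bounded degree on each interval. □

Part (i) of the next lemma is the classical stability of spline projections [see de Boor (1976)]. Stone (1989) obtained uniform bounds related to part (ii) for logspline approximation of continuous densities. Here no continuity is assumed.

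**LEMMA A.2.** *Let $\mathscr S$ be a spline space of order $l$ on $[0,1]$ with mesh ratio at most $\kappa$. Let $a$ and $b$ be measurable functions with $C_1^{-1}\le b\le C_1$. Suppose that $s\in\mathscr S$ and that $\int F\sigma=0$ for all $\sigma\in\mathscr S$, where either*

(i) *$F=bs-a$ and $|a|\le C_1$, or*

(ii) *$F=be^s-a$ and $C_1^{-1}\le a\le C_1$.*

*Then $\|s\|_\infty$ is bounded by a constant that depends only on $C_1$, $l$ and $\kappa$.*

PROOF. Put $r=2$ in case (i) and $r=1$ in case (ii). Let $\Omega_1,\dots,\Omega_K$ be the intervals, and put $y_i=\sup_{\Omega_i}|s|$. Number the normalized B-splines so that $B_i,\dots,B_{i+l-1}$ are those that do not vanish on $\Omega_i$.

In both cases $Fs\ge c|s|^r-C$ pointwise. The equivalence of polynomial norms gives

$$K\int_{\Omega_i}Fs\ge cy_i^r-C.$$

We also have

$$K\int_{\Omega_i}|F|\le C(1+y_i)^{r-1}.$$

This is clear in case (i). In case (ii), take $\sigma=B_i+\cdots+B_{i+l-1}$, which is nonnegative and equals one on $\Omega_i$. Then $\int_{\Omega_i}be^s\le\int be^s\sigma=\int a\sigma\le C/K$.

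Write $s=\sum c_mB_m$. If $B_m$ does not vanish on $\Omega_i$, then $|c_m|\le Cy_i$. Indeed, the de Boor–Fix formula [de Boor (2001), Chapter IX] expresses $c_m$ as a combination of the derivatives $s^{(u)}$, $u<l$, at a point of $\Omega_i$, with coefficients $O(K^{-u})$. Markov's inequality for polynomials bounds these derivatives by $CK^uy_i$.

Fix $i_0$ and $\theta\in[1/2,1)$, and take $\sigma=\sum_m\theta^{|m-i_0|}c_mB_m$. On $\Omega_i$,

$$|\sigma-\theta^{|i-i_0|}s|\le C(1-\theta)\theta^{|i-i_0|}y_i.$$

Consequently

$$0=K\int F\sigma\ge\sum_i\theta^{|i-i_0|}\{cy_i^r-C-C(1-\theta)(1+y_i)^r\}.$$

Choose $\theta$ close enough to one, depending only on the constants. Then

$$y_{i_0}^r\le\sum_i\theta^{|i-i_0|}y_i^r\le C\sum_i\theta^{|i-i_0|}\le C.\qquad\square$$

The last lemma uses an inequality of Arcones and Giné [(1993), Proposition 2.3]. If $|U|\le1$ and $U(O_1,O_2)$ has conditional mean zero given either argument, then, for universal constants $c_1$ and $c_2$,

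$$P\Big\{\Big|n^{-1}\sum_{i\ne m}U(O_i,O_m)\Big|>y\Big\}\le c_1e^{-c_2y},\qquad y>0.\tag{A.1}$$

Let $\Theta_n$ be the set of triples $\theta=(g_\xi,f_1,f_2)$ with $\xi\in\Xi_n$, $f_i\in G_\xi$ and $\|f_i\|_\infty\le1$. Call a family of functions indexed by $\Theta_n$ *regular* if it is bounded by $C$ and is $C$-Lipschitz in $\theta$, both in supremum norm. The families used in Sections 5.1 and 5.2 are regular. They are built from bounded functions by products, exponentials, division by quantities bounded below, and integration against measures of bounded mass.

**LEMMA A.3.** *Under the conditions of Theorem 3.2, each of the following holds for all $\theta\in\Theta_n$ simultaneously, with probability tending to one.*

(i) *If $F_\theta(O)$ is regular, then $|(P_n-P)F_\theta|\le C\{\gamma(PF_\theta^2)^{1/2}+\gamma^2\}$.*

(ii) *If $F_{\theta,t}(O)$ is regular uniformly in $t$, then the same bound holds at every observed failure time $t$.*

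(iii) *If $U_\theta(O_1,O_2)$ is regular and has conditional mean zero given either argument, then $|n^{-2}\sum_{i,m}U_\theta(O_i,O_m)|\le C\gamma^2$.*

PROOF. A bounded spline with knots $\xi_m$ is a polynomial plus a combination of the functions $(w-\xi_m)_+^{l-1}$. By Markov's inequality for polynomials, all its coefficients are $O(\bar K_n^{l-1})$. Since $l\ge2$, rounding the coefficients and knots to a grid of mesh $n^{-C}$ changes it by $O(1/n)$ in supremum norm. By Lemma 4.1, it follows that $\Theta_n$ has a $1/n$-net with at most $\exp(C\bar K_n\log n)$ elements.

Bernstein's inequality and a union bound prove (i) on the net, with exceptional probability $O(n^{-2})$. Passing from the net to $\Theta_n$ costs $O(1/n)=O(\gamma^2)$.

For (ii), condition on $O_i$ and apply (i) to the other $n-1$ observations at the failure time of subject $i$. Restoring subject $i$ costs $O(1/n)$. Then take a union bound over $i$.

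For (iii), apply (A.1) on the net with $y=C\bar K_n\log n$. The diagonal terms and the passage to $\Theta_n$ contribute $O(1/n)$. □
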